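# Three minimax exponents for partially linear and varying-effect models with multivariate monotone nuisance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effect of a regressor $X$ on a response $Y$ when the nuisance functions of a $d$-dimensional covariate $T$, including $E(X|T)$, are only known to be bounded and monotone in each coordinate. The density of $T$ is unknown and bounded away from zero and infinity, $\mathrm{var}(X|T)$ is bounded below, and the errors may be heteroscedastic. In the partially linear model with bounded conditional fourth moments, the coefficient has a $\sqrt n$-consistent, asymptotically normal estimator when $d\le3$. For $d\ge4$ its minimax rate is $n^{-(3d+4)/(d+2)^2}$, up to a logarithmic factor. If $X$ is binary, $Y$ is bounded and the effect varies with $T$, the parametric rate is attainable only for $d\le2$. For $d\ge3$ the variance-weighted average effect has the exact rate $n^{-(2d+1)/(d(d+2))}$ under a Lipschitz design density, and the unweighted average effect has the rate $n^{-1/d+o(1)}$.

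AMS 2000 subject classifications: Primary 62G05; secondary 62C20, 62G20.

Keywords and phrases: Average treatment effect, Minimax rate, Moment matching, Monotone function, Partially linear models.

## 1. INTRODUCTION

The expression of a gene usually responds to several regulators, and earnings depend on several kinds of experience. An investigator may be confident that each of these influences is monotone, yet know nothing about their smoothness or the way they interact. Thresholds and jumps cannot be ruled out. This raises the question of how well one can adjust for such variables by monotonicity alone.

The standard framework is the partially linear model
$$Y=X^T\beta+g(T)+\epsilon,\qquad E(\epsilon|X,T)=0,\tag{1}$$
with $X\in\mathbb R^p$ and $T\in[0,1]^d$. Put $m(t)=E(X|T=t)$. When $g$ and $m$ are smooth enough, $\beta$ is estimable at the rate $\sqrt n$ [16, 17]. Zhang and Wang [21] formulated (1) for general $d$. They then took $d=1$ and, assuming $g$ and $m$ smooth, constructed a monotone estimator of $g$ by the method of [7]. Least squares under monotonicity was studied in [11] for $d=1$ and in [4] for additive $g$.

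For binary $X$, a natural enlargement of (1) lets the effect vary:
$$Y=X\tau(T)+g(T)+\epsilon,\qquad E(\epsilon|X,T)=0.\tag{2}$$
The usual summaries of $\tau$ are
$$\beta_W=\frac{E\{\mathrm{var}(X|T)\tau(T)\}}{E\,\mathrm{var}(X|T)}=\frac{E\,\mathrm{cov}(X,Y|T)}{E\,\mathrm{var}(X|T)},\qquad \beta_A=E\tau(T).$$
The first is the coefficient of the best partially linear approximation to (2). The second is the average treatment effect. Both equal $\beta$ when (1) holds.

For $d\ge2$, the minimax squared $L_2$ risk for a bounded monotone function is $n^{-1/d}$, up to logarithms [9, 6]. The usual remainder bound for double machine learning [5] is therefore of that order. Such a function has half a derivative in $L_2$, so the close-pair method of [14] on a regular grid improves this to $n^{-2/(d+2)}$ for $\beta$. Existing lower bounds do not say whether either rate is optimal. Those of [3, 15] concern Hölder classes, and [15] obtains the same exponent for functionals of the types $\beta_W$ and $\beta_A$. Those of [12, 10] concern structure-agnostic models rather than a given shape constraint.

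In this paper we determine the minimax exponents of all three parameters in every dimension. We assume that $m$ and $g$, and in (2) also $g+\tau$, are monotone. Under the boundedness and nondegeneracy conditions of Appendix A.1, with a Lipschitz design density in the case of $\beta_W$, the exponents are the minimum of $1/2$ and
$$\alpha_1=\frac1d\ \text{ for }\beta_A,\qquad \alpha_2=\frac{2d+1}{d(d+2)}\ \text{ for }\beta_W,\qquad \alpha_3=\frac{3d+4}{(d+2)^2}\ \text{ for }\beta .$$
For large $d$ they behave like $1/d$, $2/d$ and $3/d$. For $d\le3$ we also recover the normal limit for $\beta$ that is used in [21, Lemma 1], with no smoothness or continuity assumption on $g$ or $m$.

Several ingredients are borrowed. Differencing nearby observations comes from [20, 14], second-order bias correction from [2, 14], and matching from [1]. Partitions adapted to the oscillation of a monotone function appear in [8]. The lower bounds use mixtures as in [3, 15], moment matching as in [13], and Chebyshev extrapolation as in [19]. The new element is that the rates for $\beta$ and $\beta_W$ depend on how precisely the jumps of the nuisance functions can be located. Our estimators locate them first, and our least favorable priors hide fine-scale confounding inside jumps whose positions are uncertain.

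Section 2 describes the estimators and their bandwidths. Section 3 states the results, and Section 4 compares the rates. Section 5 contains a discussion. Assumptions and proofs are in Appendix A.

## 2. ESTIMATION PROCEDURE

We observe $n$ independent copies $(X_i,Y_i,T_i)$. A function on $[0,1]^d$ is called *monotone* if it is nondecreasing in every coordinate after some of the coordinates are reflected. The reflections may differ between functions and need not be known.

The *grid of mesh* $h$, where $1/h$ is an integer, is the partition of $[0,1]^d$ into cubes of side $h$. For a grid cube $B$, let $B^+$ be the union of $B$ and the grid cubes touching it. We call $B$ *interior* if it does not touch the boundary of $[0,1]^d$.

Given a subsample, the *local range* of a variable at an interior cube $B$ is the largest minus the smallest of its sample means over the $3^d$ cubes in $B^+$. An empty mean is zero. At other cubes the local range is $+\infty$.

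### 2.1 Estimation method

**I. The coefficient $\beta$.** Set aside $n_0$ observations. On the grid of mesh $w$, use them to compute $\hat D(B)$, the sum of the local ranges of the $p$ coordinates of $X$. Discard the $\lceil\eta w^{-d}\rceil$ cubes with the largest $\hat D(B)$, and divide every remaining cube into cubes $Q$ of side $r$.

Stack the other $n_1=n-n_0$ observations into $\mathbf X$ and $\mathbf Y$. Let $\Pi$ be the orthogonal projection that sets the entries in discarded cubes to zero and centers the entries within each $Q$. Define
$$\hat\beta=(\mathbf X^T\Pi\mathbf X)^{-1}\mathbf X^T\Pi\mathbf Y,\tag{3}$$
with $\hat\beta=0$ if the matrix is singular.

**II. The weighted effect $\beta_W$, for $d\ge3$.** Split the sample into three parts of size $N=\lfloor n/3\rfloor$. Let $J=\lfloor d^{-1}\log_2n\rfloor$, and say that the dyadic cubes of side $h_j=2^{j-J}$ have *level* $j$, for $0\le j\le J$.

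From the first part compute $\hat D(B)$, the sum of three local ranges: those of $X$, of $Y$ among observations with $X=0$, and of $Y$ among observations with $X=1$. Starting from $[0,1]^d$, split a cube of level $j\ge1$ into its $2^d$ children whenever
$$\hat D(B)>\lambda_j=2^{-5j/4}.$$
Call the final cubes *leaves*. Divide each leaf into $k^d$ equal cubes to obtain a partition $\mathcal Q_k$.

Write $W=(X,Y)^T$. From the second part compute $\hat\omega(t)$, the mean of $W$ in the leaf containing $t$. Compute also a histogram estimator $\hat f$ of the density of $T$, truncated to the interval $[1/L,L]$ of Assumption 1. On the third part put $R_i=W_i-\hat\omega(T_i)$ and
$$\hat\Gamma=\frac1N\sum_iR_iR_i^T-\frac1{N(N-1)}\sum_{Q\in\mathcal Q_k}\ \sum_{i\ne l:\ T_i,T_l\in Q}\frac{R_iR_l^T}{\int_Q\hat f}.\tag{4}$$
This estimates $\Gamma=E\,\mathrm{var}(W|T)$. We set $\hat\beta_W=\hat\Gamma_{12}/\hat\Gamma_{11}$.

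**III. The average effect $\beta_A$, and $\beta_W$ for $d\le2$.** Split the sample in halves. For each observation in the second half, find its nearest neighbor in the first half among those with $X=1$, and its nearest neighbor among those with $X=0$. Distances between values of $T$ are taken in the maximum norm. Let $\hat\beta_A$ be the average difference between the two matched responses.

For $d\le2$, let $X_i^*$ be the regressor of the unrestricted nearest neighbor of $T_i$ in the first half, and put
$$\hat\beta_W=\sum_iY_i(X_i-X_i^*)\Big/\sum_iX_i(X_i-X_i^*),$$
with sums over the second half. Undefined estimators are set to zero.

### 2.2 Bandwidth selection

In (3), take $w=1/\lceil n_0^{1/(d+2)}\rceil$ and $r=w/\lceil w/r^*\rceil$, where
$$\begin{aligned}
&n_0=\lfloor n/\log n\rfloor,&&\eta=1/\log n,&&r^*=(\log n/n)^{1/d}&&\text{if }d\le3,\\
&n_0=\lfloor n/2\rfloor,&&\eta=1/2,&&r^*=n^{-2(d+1)/(d+2)^2}&&\text{if }d\ge4.
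\end{aligned}$$
In (4), take $k=\lceil h_0^{-(d-1)/(d+2)}\rceil$, and give $\hat f$ a mesh of order $(\log n/n)^{1/(d+2)}$. All bandwidths depend only on $n$ and $d$.

## 3. PROPERTIES

Write $\mathrm{osc}(\phi;A)=\sup_A\phi-\inf_A\phi$. Let $\Omega(A)$ be the sum of the oscillations on $A$ of the coordinates of $m$ in model (1), and of $m$, $g$ and $g+\tau$ in model (2). The volume of $A$ is $|A|$. Constants $c,C>0$ depend only on $d$, $p$ and the constant $L$ of Appendix A.1.

We begin with three lemmas. The first says that a monotone function oscillates little on most cubes, and that its oscillation can be bounded from averages.

**Lemma 1.** *Let $\phi$ be monotone with $|\phi|\le L$, and consider the grid of mesh $h$.*

(a) $\sum_B\mathrm{osc}(\phi;B^+)\le6dLh^{1-d}$.

(b) *Let $B$ be interior. For each grid cube in $B^+$, take any weighted average of $\phi$ over that cube. The range of these $3^d$ numbers lies between $\mathrm{osc}(\phi;B)$ and $\mathrm{osc}(\phi;B^+)$.*

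**Lemma 2.** *Under Assumptions 1 and 3, for $d\ge3$ and every $k\ge1$,*
$$E\,\#\mathcal Q_k\le Ck^dh_0^{1-d},\qquad E\sum_{Q\in\mathcal Q_k}|Q|\,\Omega(Q)^2\le Ch_0/k.$$

The third lemma compares mixtures. Let $T$ be uniform, and let $p_0(x,y|t)>0$ be a conditional probability function on a finite set. Let $B_1,\dots,B_q$ be disjoint sets of volume at most $\upsilon$. Consider two priors, with expectations $E_0$ and $E_1$. Under each, the conditional probability function is $p_0(1+\sum_jH_j)$, where the random functions $H_j$ are independent and $H_j$ vanishes for $t\notin B_j$. For observations $o_i=(x_i,y_i,t_i)$ put
$$D_{j,l}(o_1,\dots,o_l)=E_1\prod_{i\le l}H_j(o_i)-E_0\prod_{i\le l}H_j(o_i).$$
Let TV be the total variation distance between the two mixture laws of a sample of size $n$.

**Lemma 3.** *Let $\zeta>0$ and $A=n\upsilon\zeta^2$.*

(a) *If $|D_{j,l}|\le\varepsilon_l\zeta^l$ for all $j,l$, then $\mathrm{TV}^2\le q(\sum_{l\ge1}\varepsilon_l^2A^l/l!)^{1/2}$.*

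(b) *Suppose that $A\le9$, that under one of the priors each $H_j$ vanishes identically with probability at least $1/3$, and that for all $j,l$*
$$|D_{j,l}|\le\varepsilon\zeta^l\sum_{i<i'\le l}1\{\|t_i-t_{i'}\|_\infty\le r\}.$$
*Then $\mathrm{TV}^2\le Cq\varepsilon^2r^d/\upsilon$.*

In the theorems, bounds in probability are uniform over the laws satisfying the stated assumptions. We call $s_n$ a *minimax lower bound* for a parameter $\theta$ if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_PP\{|\tilde\theta-\theta|\ge cs_n\}\ge1/4.$$
The infimum is over all estimators, and the supremum is over the same laws.

**Theorem 3.1.** *Assume model (1) with Assumptions 1 and 2. Put $U=X-m(T)$ and $\Sigma=E(UU^T)$. If $d\le3$, then*
$$\hat\beta-\beta=\Sigma^{-1}\frac1n\sum_{i=1}^nU_i\epsilon_i+o_p(n^{-1/2}).$$
*In particular, $\sqrt n(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\sigma^2\Sigma^{-1})$ when $E(\epsilon^2|X,T)=\sigma^2$. If $d\ge4$, then $\hat\beta-\beta=O_p(n^{-\alpha_3})$.*

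**Theorem 3.2.** *Assume model (1) with Assumptions 1 and 2. Then $n^{-1/2}$ is a minimax lower bound for $\beta$. If $d\ge4$, so is $n^{-\alpha_3}(\log n)^{-7}$.*

**Theorem 3.3.** *Assume model (2) with Assumptions 1, 3 and 4. Let $s_n=n^{-1/2}$ for $d\le2$ and $s_n=n^{-\alpha_2}$ for $d\ge3$. Then $\hat\beta_W-\beta_W=O_p(s_n)$, and $s_n$ is a minimax lower bound for $\beta_W$.*

**Theorem 3.4.** *Assume model (2) with Assumptions 1 and 3. Then $\hat\beta_A-\beta_A=O_p(n^{-1/2}+n^{-1/d})$, and $n^{-1/2}$ is a minimax lower bound for $\beta_A$. If $d\ge3$, so is $n^{-1/d}\exp(-C\sqrt{\log n})$ for some $C$.*

The proofs show that all the lower bounds persist when $T$ is known to be uniform, $X$ and $Y$ are binary, and the nuisance functions are known to be nondecreasing.

## 4. COMPARISON OF THE RATES

Table 1 lists the exponents. They are distinct for every $d\ge3$. In three dimensions, a constant effect is estimable at the parametric rate while neither average of a varying effect is.

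*Table 1. Minimax exponents*

| Parameter | $d\le2$ | $d=3$ | $d=4$ | $d=5$ | $d=10$ |
|---|---|---|---|---|---|
| $\beta$ | 1/2 | 1/2 | 4/9 | 19/49 | 17/72 |
| $\beta_W$ | 1/2 | 7/15 | 3/8 | 11/35 | 7/40 |
| $\beta_A$ | 1/2 | 1/3 | 1/4 | 1/5 | 1/10 |

The following informal account may help in reading the proofs.

For $\beta$, any fixed fraction of the design space is enough, so regions with visible jumps can be discarded. Jumps smaller than $w=n^{-1/(d+2)}$ remain. Comparing observations at distance $r$ then gives bias $rw$ and standard deviation $(n^2r^d)^{-1/2}$. Balancing these gives $\alpha_3$.

For $\beta_W$, no region can be discarded. A jump of constant size can be confined to a layer of thickness $n^{-1/d}$, and only that layer needs the finest cubes. The bias is $r$ and the standard deviation is $(n^{2+1/d}r^d)^{-1/2}$. Balancing these gives $\alpha_2$.

Finally, $\beta_A$ involves division by $m$ and $1-m$ at each point. It is not determined by any fixed number of local moments, and close pairs do not improve the exponent.

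## 5. DISCUSSION

In model (1), monotonicity of $g$ and $m$ can replace smoothness for $\sqrt n$ estimation exactly when $d\le3$. As in [21], the estimators require no constrained optimization.

Some questions remain open. Our bounds for $\beta$ with $d\ge4$ differ by a power of $\log n$, and those for $\beta_A$ with $d\ge3$ differ by a factor $\exp(C\sqrt{\log n})$. The lower bounds use heteroscedastic errors, and we do not claim them for errors independent of $(X,T)$. We also do not know the rate for $\beta_W$ with $d\ge3$ when the design density is merely bounded.

## APPENDIX A

### A.1 Assumptions

Fix a constant $L\ge16$.

**Assumption 1.** *$T$ has a density $f$ on $[0,1]^d$ with $1/L\le f\le L$.*

**Assumption 2.** *In model (1), $g$ and the coordinates of $m$ are monotone and bounded by $L$. Moreover $E(\|X\|^4|T)\le L$, $E(\epsilon^4|X,T)\le L$, and the eigenvalues of $\mathrm{var}(X|T)$ are at least $1/L$.*

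**Assumption 3.** *In model (2), $X\in\{0,1\}$, $|Y|\le1$ and $1/L\le m\le1-1/L$. The functions $m$, $g$ and $g+\tau$ are monotone with values in $[-1,1]$.*

**Assumption 4.** *$f$ is Lipschitz with constant $L$.*

### A.2 Proofs of the lemmas

*Proof of Lemma 1.* We may assume that $\phi$ is nondecreasing. Extend it to $\mathbb R^d$ by projecting onto the unit cube. If $B$ has lower corner $t$, then
$$\mathrm{osc}(\phi;B^+)\le\phi(t+2h\mathbf 1)-\phi(t-h\mathbf 1),\qquad \mathbf 1=(1,\dots,1).$$
The grid is a union of at most $dh^{1-d}$ chains in the direction $\mathbf 1$. Along each chain these bounds telescope to at most $3\cdot2L$. This proves (a).

Every value of $\phi$ on $B$ lies above all its values on $B-h\mathbf 1$ and below all its values on $B+h\mathbf 1$. This gives the lower bound in (b), and the upper bound is immediate. □

*Proof of Lemma 2.* Fix an interior cube $B$ of level $j$. By the binomial Chernoff bound and Hoeffding's inequality, all sample means in $\hat D(B)$ are within $\lambda_j/12$ of their population values, except with probability at most
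$$C\exp(-cnh_j^d\lambda_j^2)\le p_j:=C\exp(-c2^{j/2}).$$
Here we used $nh_0^d\ge1$ and $d\ge3$. Outside this event, Lemma 1(b) gives
$$\Omega(B)-\lambda_j/2\le\hat D(B)\le\Omega(B^+)+\lambda_j/2.\tag{5}$$

Call a cube of level $j$ *heavy* if it is not interior or if $\Omega(B^+)>\lambda_j/2$, and *light* otherwise. By Lemma 1(a), the total number of heavy cubes is at most
$$C\sum_jh_j^{1-d}/\lambda_j=Ch_0^{1-d}\sum_j2^{-j(d-9/4)}\le Ch_0^{1-d}.$$
By (5), a light cube of level $j$ is split with probability at most $p_j$. It therefore contains on average at most $1+2^{jd}p_j\le C$ leaves. The unit cube is heavy, so every leaf is either heavy or contained in a light child of a heavy cube. This proves the first bound.

By (5), a cube of level $j\ge1$ with $\Omega(B)>2\lambda_j$ is a leaf with probability at most $p_j\le C\lambda_j$. Hence $\Omega(B)P(B\text{ is a leaf})\le C\lambda_j$ for every cube of level $j$. This is also true for $j=0$, since $\lambda_0=1$. Now use $\Omega(Q)^2\le\Omega(B)\Omega(Q)$ for $Q\subset B$, and apply Lemma 1(a) with mesh $h_j/k$:
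$$E\sum_{Q\in\mathcal Q_k}|Q|\Omega(Q)^2\le C\sum_j\lambda_j\frac{h_j}k=\frac{Ch_0}k\sum_j2^{-j/4}.\qquad\square$$

*Proof of Lemma 3.* Relative to the sample law under $p_0$, mixture $s$ has density $\prod_jL_{s,j}$, where $L_{s,j}=E_s\prod_{i\le n}\{1+H_j(o_i)\}$. Given the $T_i$, the factors are densities of disjoint groups of observations. Subadditivity of the squared Hellinger distance gives
$$\mathrm{TV}^2\le\sum_jE\big(L_{1,j}^{1/2}-L_{0,j}^{1/2}\big)^2,$$
with expectations under $p_0$.

Expanding the products writes $L_{1,j}-L_{0,j}$ as a sum of terms $D_{j,l}$, one for each nonempty subset of the sample. Each term has mean zero in each argument, so the terms are orthogonal and
$$E(L_{1,j}-L_{0,j})^2\le\sum_{l\ge1}\frac{n^l}{l!}ED_{j,l}^2.$$
In (a), $ED_{j,l}^2\le\varepsilon_l^2\zeta^{2l}\upsilon^l$. Conclude with $(\sqrt a-\sqrt b)^2\le|a-b|$ and the Cauchy–Schwarz inequality.

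In (b), $ED_{j,l}^2\le\varepsilon^2\zeta^{2l}l^4\upsilon^{l-1}(2r)^d$, and one of the two densities is at least $1/3$. Conclude with $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$. □

### A.3 Proof of Theorem 3.1

*Step 1: screening.* Each pilot mean has mean squared error at most $C/(n_0w^d)\le Cw^2$. By Lemma 1(b), for interior $B$ there is a variable $e_B\ge0$ with $Ee_B\le Cw$ and
$$\Omega(B)-e_B\le\hat D(B)\le\Omega(B^+)+e_B.$$
For large $n$, all noninterior cubes are discarded, and they make up at most half of the discarded cubes. Every retained cube therefore satisfies
$$\hat D(B)\le\frac{2w^d}\eta\sum_{B'\text{ interior}}\hat D(B').$$
By Lemma 1(a), the right side has mean at most $Cw/\eta$. Thus, for every $B$,
$$E[\Omega(B)1\{B\text{ retained}\}]\le Cw/\eta.\tag{6}$$

*Step 2: the design matrix.* Let $N_Q$ count the main-sample points in $Q$, and put $\nu=n\min(1,nr^d)$, which tends to infinity. The rank of $\Pi$ is $S=\sum(N_Q-1)_+$, summed over retained $Q$. Binomial calculations give
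$$E(N_Q-1)_+\asymp\nu r^d,\qquad E[N_Q1\{N_Q\ge2\}]\le C\nu r^d.\tag{7}$$
Given the pilot sample, $S$ thus has mean of order $\nu$. Resampling one point changes $S$ by at most one, and does so with probability at most $C\nu/n$. By the Efron–Stein inequality the conditional variance of $S$ is at most $C\nu$. Hence $c\nu\le S\le C\nu$ with probability tending to one.

Write $\mathbf X=\mathbf M+\mathbf U$, where $\mathbf M$ has rows $m(T_i)^T$, and use the Frobenius norm for matrices. Condition on the pilot sample and all $T_i$. The mean of $\mathbf X^T\Pi\mathbf X$ has smallest eigenvalue at least $S/L$. Its trace, and the variance of each entry of $\mathbf X^T\Pi\mathbf X$, are at most $C(\|\Pi\|^2+\|\Pi\mathbf M\|^2)$. This is at most $CS$, because $\Pi$ has at most $2S$ nonzero rows. Therefore
$$\|(\mathbf X^T\Pi\mathbf X)^{-1}\|=O_p(1/\nu),\qquad\|\Pi\mathbf X\|^2=O_p(\nu).$$

*Step 3: the error.* With $\mathbf g=(g(T_i))_i$,
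$$(\mathbf X^T\Pi\mathbf X)(\hat\beta-\beta)=\mathbf X^T\Pi\boldsymbol\epsilon+\mathbf U^T\Pi\mathbf g+\mathbf M^T\Pi\mathbf g.\tag{8}$$
The first term is $O_p(\sqrt\nu)$. By (7) and Lemma 1(a), $E\|\Pi\mathbf g\|^2$ and $E\|\Pi\mathbf M\|^2$ are at most $C\nu r$. So the second term is $O_p(\sqrt{\nu r})$.

The contribution of a retained $Q\subset B$ to the third term has norm at most $N_Q1\{N_Q\ge2\}\Omega(B)\,\mathrm{osc}(g;Q)$. The two samples are independent, so (6), (7) and Lemma 1(a) give
$$E\|\mathbf M^T\Pi\mathbf g\|\le\frac{C\nu w}\eta\sum_Qr^d\,\mathrm{osc}(g;Q)\le\frac{C\nu rw}\eta.$$
Hence $\hat\beta-\beta=O_p(\nu^{-1/2}+rw/\eta)$. For $d\ge4$ we have $nr^d\to0$, and both terms are of order $n^{-\alpha_3}$.

For $d\le3$ we have $\nu=n$ for large $n$. Also $rw/\eta=o(n^{-1/2})$, since $1/d+1/(d+2)>1/2$. So the last two terms of (8) are $o_p(\sqrt n)$. Moreover,
$$E\|\Pi\mathbf X-\mathbf U\|^2\le2E\|\Pi\mathbf M\|^2+CE(n_1-S)\le C(nr+n\eta+r^{-d})=o(n).$$
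Thus $\mathbf X^T\Pi\mathbf X/n=\Sigma+o_p(1)$ and $\mathbf X^T\Pi\boldsymbol\epsilon=\mathbf U^T\boldsymbol\epsilon+o_p(\sqrt n)$. The pilot observations contribute $o_p(\sqrt n)$ to $\sum_iU_i\epsilon_i$. This proves the expansion, and the central limit theorem gives the limit law. □

### A.4 Proof of Theorem 3.2

All our lower bounds use the method of two fuzzy hypotheses [18, Section 2.7.4]. Suppose that, with prior probabilities tending to one, a parameter is at most $a$ under one prior and at least $a+2s$ under the other. If $\mathrm{TV}\le1/2$, then every estimator errs by at least $s$ with probability at least $1/4-o(1)$ for some law in the model.

We take $T$ uniform, $X\in\{0,1\}$ and $Y\in\{-1,1\}$, and we write $x=2X-1$. For $p>1$, append independent Bernoulli$(1/2)$ regressors with zero coefficients. The bound $n^{-1/2}$, here and in Theorems 3.3 and 3.4, follows by comparing the laws $(1+\gamma xy)/4$ with $\gamma=0$ and $\gamma=cn^{-1/2}$.

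Now let $d\ge4$. For small constants $c_0,c_1>0$, put
$$K=\lceil\log n\rceil,\quad w=n^{-1/(d+2)},\quad r=c_1w^{(2d+2)/(d+2)},\quad b=\frac{c_0w}K,\quad b_1=\frac b{4K^2}.$$

*Step 1: two laws for the marks.* There are probability measures $\nu_+,\nu_-$ on $[K^{-2},1]\times[-1,1]$ and a number $\delta\in[2/(9K),2]$ such that
$$\int a^i\rho^l\,d(\nu_+-\nu_-)=\delta\,1\{(i,l)=(0,1)\},\qquad i+l\le K.\tag{9}$$
To see this, let $P(a,\rho)$ be a polynomial of degree at most $K$, bounded by one on the rectangle. Bernstein's inequality gives $|\partial_\rho P(a,0)|\le K$ for $a\in[K^{-2},1]$. The Chebyshev bound on the growth of a polynomial outside an interval then gives
$$|\partial_\rho P(0,0)|\le K\Big(\frac{K+1}{K-1}\Big)^K\le9K.$$
By the Hahn–Banach and Riesz theorems, $P\mapsto\partial_\rho P(0,0)$ is represented by a signed measure on the rectangle with total variation at most $9K$. Its total mass is zero. Normalizing its positive and negative parts gives (9).

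*Step 2: one jump.* For $t\in\mathbb R^d$ let $s(t)=\sum_j\lfloor t_j/r\rfloor$. The set $\{s=0\}$ is a union of cubes of side $r$. Call those contained in $[-w,w]^d$ *cells*, and let $\Lambda$ be their union. Then $|\Lambda|\asymp rw^{d-1}$. Put
$$\psi(t)=\mathrm{sign}\{s(t)\}\,\varphi(t),\qquad\varphi(t)=\min\{1,(2-\|t\|_\infty/w)_+\},$$
with $\mathrm{sign}(0)=0$. Let $\xi$ be any function that is constant on each cell, vanishes off $\Lambda$, and has $|\xi|\le1$. Then, for $t\le t'$ coordinatewise,
$$\psi(t')-\psi(t)\ge|\xi(t')-\xi(t)|-\|t'-t\|_1/w.\tag{10}$$

Indeed, $s(t)\le s(t')$, with equality only when $t$ and $t'$ lie in the same cube. So $|\xi(t')-\xi(t)|$ is at most the increment of $\mathrm{sign}(s)$. It vanishes unless one of the two points is in $\Lambda$, where $\varphi=1$. The increment of $\psi$ is at least $\max\{\varphi(t),\varphi(t')\}$ times the increment of $\mathrm{sign}(s)$, minus $|\varphi(t')-\varphi(t)|$. This proves (10).

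*Step 3: the priors.* Cover $[-1,2]^d$ by $O(w^{-d})$ lattice cubes of side $w$, called *tiles*. Under prior $\pm$, each tile independently receives $M$ jumps, where $M$ is Poisson$(1)$ conditioned on $M\le K$. Each jump $z$ has, independently of the others:

- a center $\theta_z$, uniform on the tile;
- an independent mark $(a_z,\rho_z)$ with law $\nu_\pm$;
- given the mark, an independent pair of signs for each cell, with means zero and correlation $\rho_z$.

Let $\xi_z,\xi_z'$ be the functions equal to these signs on the cells and zero elsewhere. Define
$$G(t)=\frac1{4d}\sum_jt_j+b\sum_za_z\psi(t-\theta_z),$$
$$e(t)=b_1\sum_z\xi_z(t-\theta_z),\qquad e'(t)=b_1\sum_z\xi'_z(t-\theta_z).$$
Set $\gamma=0$ under prior $+$, and $\gamma=\Delta:=\delta b_1^2|\Lambda|/w^d$ under prior $-$. The conditional law is
$$p(x,y|t)=\tfrac14(1+xu)\{1+y(\gamma x+v)\},\tag{11}$$
where $u=G+e$ and $v=(1-\gamma)G+(1-G^2)e'$. This is model (1) with $\beta=2\gamma$, $m=(1+u)/2$ and $g=v-\gamma$. The two values of $\beta$ differ by
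$$2\Delta\ge cwrK^{-7}\ge cn^{-\alpha_3}(\log n)^{-7}.$$

We check Assumption 2. At most $5^dK$ jumps affect any point, so $|e|,|e'|=o(1)$ and $|G|,|u|,|v|\le1/4+o(1)$ on the unit cube. If $c_0\le1/(8d\,5^d)$, then (10) and $ba_z\ge4b_1$ give
$$G(t')-G(t)\ge4\max\{|e(t')-e(t)|,\ |e'(t')-e'(t)|\},\qquad t\le t'.$$
Hence the increments of $u$ and $v$ are at least $3/4-o(1)$ times the increment of $G$, and both functions are nondecreasing. The moment conditions are clear.

It remains to bound TV. Color the tiles with $5^d$ colors, according to their lattice indices modulo 5. A tile affects only the concentric cube of side $5w$, and these enlarged cubes are disjoint within a color. We shall change the prior one color at a time, conditioning on the variables of all other colors. By convexity of TV, it is enough to bound each conditional distance.

In each application of Lemma 3, $p_0$ is the conditional law with the contributions of the current color removed. It is bounded below by a positive constant. We have $q\le Cw^{-d}$, $\upsilon=(5w)^d$ and $|H_j|\le\zeta:=CKb$. Since $nw^{d+2}=1$, we can choose $c_0$ so that $n\upsilon\zeta^2\le1$.

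*Step 4: averaging out the signs.* Fix one of the priors. For each color in turn, replace the conditional probability function by its average over the signs of that color.

Fix the jumps in a tile. If no two of $t_1,\dots,t_l$ lie in the same translated cell of the same jump, then $H_j(o_1),\dots,H_j(o_l)$ depend on disjoint sets of independent sign pairs. In that case the replacement does not change the mean of their product.

Two given points can share a cell only if they are within distance $r$. Even then, the probability that they do is at most $E(M)|\Lambda|/w^d\le Cr/w$. Also, $H_j=0$ when $M=0$, which has probability more than $1/3$. Lemma 3(b), with $\varepsilon=Cr/w$, bounds the squared distance for this color by
$$Cw^{-d}(r/w)^{d+2}=Cc_1^{d+2}.$$
For small $c_1$, averaging all colors therefore moves each mixture by at most $1/8$ in total variation.

By (11) and $x^2=1$, the fully averaged law is
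$$\bar p(x,y|t)=\tfrac14\big[1+(x+y)G+xy\{G^2+(1-G^2)V\}\big],\tag{12}$$
where
$$V(t)=\gamma+b_1^2\sum_z\rho_z1_\Lambda(t-\theta_z).$$

*Step 5: exchanging the coefficient for the marks.* For a tile $B$, let $\chi_B(t)=P(t-\theta\in\Lambda)$ with $\theta$ uniform on $B$. On the unit cube, $\sum_B\chi_B=|\Lambda|/w^d$. Put
$$G_B(t)=b\sum_{z\in B}a_z\psi(t-\theta_z),\qquad V_B(t)=b_1^2\sum_{z\in B}\rho_z1_\Lambda(t-\theta_z),$$
and under prior $-$ add the deterministic function $\delta b_1^2\chi_B$ to $V_B$. Then $V=\sum_BV_B$ under both priors.

Suppose first that $M$ is an unconditioned Poisson$(1)$ variable. The joint cumulants of a compound Poisson sum with rate one are the joint moments of one summand. So, apart from the deterministic term, the joint cumulant of $i$ values of $G_B$ and $l$ values of $V_B$ is $\int a^i\rho^l\,d\nu_\pm$ times a factor common to both priors.

By (9), these cumulants agree for $i+l\le K$, except for the mean of $V_B$. That discrepancy is $\delta b_1^2\chi_B$, which the deterministic term cancels. Thus all joint moments of $(G_B,V_B)$ up to order $K$ agree under the two priors.

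Now switch from prior $+$ to prior $-$ in (12), one color at a time. Here $H_j$ is a polynomial of degree at most three in $(G_B(t),V_B(t))$, with bounded coefficients and no constant term. For unconditioned $M$ it follows that $|H_j|\le\zeta\max(1,M/K)^3$, and that products of $l\le K/3$ values of $H_j$ have equal means under the two priors. Restoring the condition $M\le K$ gives, for such $l$,
$$|D_{j,l}|\le C\zeta^l\sum_{i>K}\frac{(i/K)^K}{i!}\le C\zeta^l\sum_{i>K}\frac{\exp(i-K)}{i!}\le\frac{C\zeta^l}{K!}.$$
For larger $l$ we have $|D_{j,l}|\le2\zeta^l$. Lemma 3(a) bounds the squared distance by $Cw^{-d}(\lfloor K/3\rfloor!)^{-1/2}$, which tends to zero.

Altogether $\mathrm{TV}\le1/4+o(1)$, and the theorem follows. □

### A.5 Proof of Theorem 3.3

*Upper bound.* The case $d\le2$ follows from the matching bound in A.6. Let $d\ge3$, and put $\omega(t)=E(W|T=t)$. Since $\omega=(m,\,(1-m)g+m(g+\tau))^T$, its coordinates oscillate by at most $C\Omega(A)$ on any set $A$.

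Put $\varrho=\omega-\hat\omega$. The sampling error in each leaf contributes at most $C/n$ to $E\int\|\varrho\|^2f$. By Lemma 2 with $k=1$,
$$E\int\|\varrho\|^2f\le Ch_0+Ch_0^{1-d}/n\le Ch_0.$$
By Assumption 4 and Bernstein's inequality, $\|\hat f-f\|_\infty=O_p\{(\log n/n)^{1/(d+2)}\}$.

Condition on the first two parts of the sample, and let $\varrho_Q$ be the $f$-weighted mean of $\varrho$ on $Q$. The conditional bias of (4) is
$$\sum_Q\int_Q(\varrho-\varrho_Q)(\varrho-\varrho_Q)^Tf+\sum_Q\Big(\int_Qf\Big)\Big(1-\frac{\int_Qf}{\int_Q\hat f}\Big)\varrho_Q\varrho_Q^T.$$
Since $\hat\omega$ is constant on each $Q$, Lemma 2 shows that the first sum is $O_p(h_0/k)$. The second has norm at most $C\|\hat f-f\|_\infty\int\|\varrho\|^2f$. This is $o_p(n^{-\alpha_2})$, because $1/d+1/(d+2)>\alpha_2$.

The kernel of the U-statistic in (4) is bounded by $C\sum_Q1\{T_i,T_l\in Q\}/|Q|$. Its conditional means given one argument are bounded, and its second moment is at most $C\#\mathcal Q_k$. So each entry of $\hat\Gamma$ has conditional variance at most $C/n+C\#\mathcal Q_k/n^2$. By Lemma 2,
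$$\hat\Gamma-\Gamma=O_p\Big(\frac{h_0}k+\frac1{\sqrt n}+\frac{(k^dh_0^{1-d})^{1/2}}n\Big)+o_p(n^{-\alpha_2})=O_p(n^{-\alpha_2}).$$
Since $\Gamma_{11}\ge c$, the same bound holds for $\hat\beta_W-\beta_W$.

*Lower bound.* Let $d\ge3$. Describe the law $\frac14(1+xu+yv+xy\kappa)$ by its *state* $(u,v,\kappa)$. Then
$$m=\frac{1+u}2,\qquad E(Y|x)=\frac{v+x\kappa}{1+xu},\qquad\beta_W=\frac{2\int(\kappa-uv)}{\int(1-u^2)}.$$
In the *low* state $(-\frac12,-\frac12,\frac14)$, the *middle* state $(0,0,0)$ and the *high* state $(\frac12,\frac12,\frac14)$, the variables $X$ and $Y$ are independent. In each of them the three quantities $u$, $E(Y|x=1)$ and $E(Y|x=-1)$ are equal, with common value $-\frac12$, $0$ and $\frac12$ respectively.

Index the cubes of a grid by vectors of nonnegative integers, and call the sum of the indices the *rank*. Points in distinct cubes of equal rank are incomparable. On a grid of mesh $w$, let $B_1,\dots,B_q$ be the cubes of rank $1/w-1$, so that $q\asymp w^{1-d}$. Assign the low state to smaller ranks and the high state to larger ranks. Assumption 3 then holds whenever the three quantities above are nondecreasing within each $B_j$ and take values in $[-\frac12,\frac12]$. Let $p_0$ be the law with the middle state on all $B_j$.

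Take $w=1/\lceil n^{1/d}\rceil$, and divide each $B_j$ into $k^d$ cubes of side $r=w/k$. Treat the $B_j$ independently. With probability $1/2$, leave $B_j$ in the middle state. Otherwise choose a rank uniformly from $\{0,\dots,d(k-1)\}$, and give the small cubes below and above that rank the low and high states.

The priors differ only on the small cubes of the chosen rank. Prior 0 gives them the middle state. Prior 1 gives each the state $(\xi/4,\xi/4,0)$, with independent fair signs $\xi$. In these states $|E(Y|x)|\le1/3$, so Assumption 3 holds.

Under prior 0, $\beta_W=0$. Under prior 1, $\beta_W\le-\mathcal V/8$, where $\mathcal V$ is the total volume of the chosen small cubes. This volume is a sum of $q$ independent terms in $[0,rw^{d-1}]$, each with mean at least $rw^{d-1}/(2d)$. Hence $\beta_W\le-cr$ with prior probability tending to one.

The state $(\xi/4,\xi/4,0)$ averages to the middle state. So, given the chosen rank, the two means in $D_{j,l}$ agree unless two points share a small cube of that rank. A given small cube is chosen with probability at most $1/k$. Lemma 3(b) applies with $\zeta=3$, $\upsilon=w^d$ and $\varepsilon=2/k$, and gives
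$$\mathrm{TV}^2\le Cw^{1-d}k^{-(d+2)}.$$
Take $k=\lceil C_1w^{-(d-1)/(d+2)}\rceil$ with $C_1$ large. Then $\mathrm{TV}\le1/2$ and $r\asymp n^{-\alpha_2}$. □

### A.6 Proof of Theorem 3.4

*Upper bound.* We prove a general matching bound. Let $V$ and $Z$ be bounded functions of an observation, and let $I$ be an indicator with $P(I=1|T)\ge1/L$. Suppose that $\phi(t)=E(Z|T=t,I=1)$ is monotone. Let $j(t)$ be the nearest neighbor of $t$ among first-half observations with $I=1$. We claim that the second-half average of $V_iZ_{j(T_i)}$ equals
$$E\{V\phi(T)\}+O_p(n^{-1/2}+n^{-1/d}).\tag{13}$$

We may ignore the exponentially unlikely event that no match exists. The matching distance $R(t)$ satisfies $P\{R(t)>s\}\le\exp(-cns^d)$ for $s\le1$. Given the first half, the average has variance at most $C/n$ and mean $\int E(V|T=t)Z_{j(t)}f(t)\,dt$.

First replace $Z_{j(t)}$ by $\phi(T_{j(t)})$ in this integral. The errors $Z_j-\phi(T_j)$ are conditionally independent and centered. So the change has second moment at most $CP\{j(T)=j(T')\}$, where $T,T'$ are new independent design points. This event implies $\|T-T'\|_\infty\le2\max\{R(T),R(T')\}$. Its probability is thus at most $CE\int R^d\le C/n$.

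Next replace $\phi(T_{j(t)})$ by $\phi(t)$. By Lemma 1(a), the oscillation of $\phi$ on the ball of radius $s$ about $t$ has integral over $t$ at most $Cs$. The mean absolute change is therefore at most
$$C\sum_{l\ge1}l\,n^{-1/d}\exp\{-c(l-1)^d\}\le Cn^{-1/d}.$$
This proves (13).

For $\hat\beta_A$, take $V=1$, $Z=Y$, and $I=X$ or $I=1-X$. For $\hat\beta_W$ with $d\le2$, take $Z=X$, $I=1$, and $V=Y$ or $V=X$.

*Lower bound.* Let $d\ge3$, $K=2\lceil\sqrt{\log n}\rceil$ and $w=1/\lceil(ne^K)^{1/d}\rceil$. Use the cubes $B_j$ and the law $p_0$ of A.5 with this mesh. Give $B_j$ the constant state $(u_j,0,\frac18)$, with independent $u_j\in[0,\frac12]$. Then $|E(Y|x)|\le1/4$ on $B_j$, so Assumption 3 holds, and
$$\beta_A=\frac{w^d}4\sum_{j\le q}F(u_j),\qquad F(u)=\frac1{1-u^2}.$$

Let $u_j=i/(2K)$ with probability $2^{1-K}\binom Ki$, where $i$ runs over the even integers in $[0,K]$ under prior 1 and over the odd ones under prior 0. The difference of the two expectations of any function is $2^{1-K}$ times its $K$th finite difference with step $1/(2K)$. In particular, moments of order less than $K$ agree.

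Since $K$ is even and $F(u)=\sum_iu^{2i}$, we have $F^{(K)}\ge K!$ on $[0,\frac12]$. Hence
$$E_1F(u_j)-E_0F(u_j)\ge2^{1-K}(2K)^{-K}K!\ge(4e)^{-K}.$$
The prior means of $\beta_A$ thus differ by at least $cw(4e)^{-K}\ge n^{-1/d}\exp(-C\sqrt{\log n})$. The prior standard deviations are at most $Cw^{(d+1)/2}$, which is of smaller order.

Finally, $H_j=xu_j+xy/8$ on $B_j$ is affine in $u_j$, so $D_{j,l}=0$ for $l<K$. Apply Lemma 3(a) with $\zeta=1$, $A=nw^d\le e^{-K}$ and $\varepsilon_l=2\cdot1\{l\ge K\}$:
$$\mathrm{TV}^2\le Cqe^{-K^2/2}\le Cne^{K-K^2/2}\to0.\qquad\square$$

## REFERENCES

[1] Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74:235–267.

[2] Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393.

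[3] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *The Annals of Statistics*, 23:11–29.

[4] Cheng, G. (2009). Semiparametric additive isotonic regression. *Journal of Statistical Planning and Inference*, 139:1980–1991.

[5] Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68.

[6] Deng, H. and Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. *The Annals of Statistics*, 48:3672–3698.

[7] Dette, H., Neumeyer, N., and Pilz, K. F. (2006). A simple nonparametric estimator of a strictly monotone regression function. *Bernoulli*, 12:469–490.

[8] Gao, F. and Wellner, J. A. (2007). Entropy estimate for high-dimensional monotonic functions. *Journal of Multivariate Analysis*, 98:1751–1764.

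[9] Han, Q., Wang, T., Chatterjee, S., and Samworth, R. J. (2019). Isotonic regression in general dimensions. *The Annals of Statistics*, 47:2440–2471.

[10] Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

[11] Huang, J. (2002). A note on estimating a partly linear model under monotonicity constraints. *Journal of Statistical Planning and Inference*, 107:343–351.

[12] Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

[13] Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

[14] Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pages 335–421. Institute of Mathematical Statistics.

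[15] Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

[16] Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica*, 56:931–954.

[17] Speckman, P. (1988). Kernel smoothing in partial linear models. *Journal of the Royal Statistical Society, Series B*, 50:413–436.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[19] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47:857–883.

[20] Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters*, 57:135–143.

[21] Zhang, Y. and Wang, S. (2018). Monotone function estimation in partially linear models. *Statistics and Its Interface*, 11:19–29.
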